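# In-Context Policy Optimization with Optimal Regret Provably Emerges from Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

A model performs in-context policy optimization (ICPO) when it uses rewards in its context to improve its responses, with its parameters fixed. Existing bandit regret guarantees assume that the model fits either a teacher algorithm or a Bayesian posterior. We prove that neither is needed. We train all weights of a randomly initialized softmax attention layer by stochastic gradient descent (SGD) to predict the best response from its own attempts. With polynomially many heads and steps, a random checkpoint attains the minimax regret $O(\sqrt{KT})$ on every distribution of $K$-armed bandits. The same run attains gap-dependent logarithmic regret, and the labels can be computed from rewards alone. The proof bounds regret by one directional derivative of the cross-entropy loss. For fixed features, this bound exactly characterizes the worst regret of a stationary point. Linear attention, in contrast, can remain at linear regret forever. We extend the guarantee to self-assessed rewards, linear bandits and episodic reinforcement learning.

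## 1 Introduction

Test-time self-improvement asks a model to propose a response, observe a reward, and do better on its next attempt. The model must therefore explore, since its own choices determine what it later sees. Yu et al. (2026) formalize this process as ICPO and ask why the ability arises in training. They prove that linear self-attention, fitted to the logits of a policy-optimization teacher, reproduces that teacher. Their teacher mixes in uniform exploration at a fixed rate, so its regret is linear.

An explanation by imitation requires the training data to contain a learning algorithm already. The main alternative is that a model which predicts the optimal action perfectly performs posterior sampling (Lee et al., 2023). A network of moderate size need not be able to represent the posterior, however, and gradient descent need not find it. Even a small constant error in posterior inference can cause linear regret (Phan et al., 2019). This leaves the following question.

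> *Does gradient training itself produce a model that explores and improves optimally in context, with no teacher algorithm and no assumption that the posterior is learned?*

We show that it does when the model is trained by cross-entropy on its own histories. Our contributions are as follows.

- We prove that SGD from random initialization gives one-layer softmax attention both minimax and logarithmic regret, for every task distribution (Theorem 4.1). The result persists when an arbitrary network with bounded logits is trained alongside the layer. To our knowledge, this is the first end-to-end proof that gradient training of a transformer yields optimal bandit regret.
- We identify the mechanism. The model needs only one parameter direction that shifts its logits by an optimistic estimate of the rewards (Theorem 4.3). A certificate of this kind is also necessary to exclude bad stationary points (Theorem 4.4), and linear attention has such points (Proposition 4.5).
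- We show that training needs only reward queries and automatically corrects systematically distorted self-assessments (Section 5). For structured attention layers, we obtain $\tilde O(d\sqrt T)$ regret in linear bandits and $\tilde O(H^2S\sqrt{KT})$ regret in episodic Markov decision processes (Section 6).

**Notation.** We write $[n]=\{1,\dots,n\}$, and $\mathbf e_a$ for a standard basis vector. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices, and $\|\mathbf x\|_{\mathbf A}^2=\mathbf x^\top\mathbf A\mathbf x$. Logarithms are natural unless marked otherwise, and $\log_+x=\max(0,\log x)$. The letter $C$ denotes an absolute constant that may change between occurrences.

## 2 Related Work

**In-Context Reinforcement Learning.** Lee et al. (2023) introduce optimal-action prediction and analyze it under exact fitting. Lin et al. (2024) construct transformers that implement bandit and reinforcement learning algorithms. Their regret bounds concern global empirical minimizers and involve a distribution ratio that can be exponential in $T$. Cai et al. (2024) bound regret through the excess prediction loss of a sequence model. Wu et al. (2026) prove expressivity for general interactive algorithms. These results do not analyze optimization.

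**Training Dynamics.** Liang and Lai (2026) study gradient training toward SARSA and actor-critic updates. Park et al. (2024) and Park and Ozdaglar (2026) identify particular no-regret minimizers or stationary points of a regret loss under full information. Yang et al. (2026) prove that policy gradient with a curriculum learns depth-first search on trees with noiseless observations. Kveton et al. (2020) give optimization guarantees for tuning explore-then-commit policies.

**On-Policy Learning and Moment Matching.** Our training rule combines optimal-action prediction with on-policy data collection (Ross et al., 2011), as proposed by Ortega et al. (2021) and Wang et al. (2024). The closest guarantee is that of Swamy et al. (2022). They prove asymptotic consistency of on-policy moment matching under identifiability assumptions. We give optimal finite-horizon rates when the policy must gather the identifying information itself.

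Our argument starts from the observation of Russo and Van Roy (2014) that posterior sampling inherits regret bounds from upper confidence bounds. We replace exact posterior matching by a single averaged moment condition, which SGD enforces. The link between stationarity and such conditions is familiar from calibration (Błasiok et al., 2023).

## 3 Preliminaries

**Tasks and Regret.** A task $\tau$ consists of a prompt $Q$ and $K$ responses. Each use of response $a$ yields an independent reward in $[0,1]$ with mean $\mu(a)$. Let $a^*$ be an optimal response and put $\Delta_a=\mu(a^*)-\mu(a)$. The history after $t$ rounds is $\mathcal H_t=(Q,A_1,r_1,\dots,A_t,r_t)$. A policy draws $A_t\sim\pi(\cdot\mid\mathcal H_{t-1})$, and its regret is
$$\mathrm{Reg}(\pi,\tau)=\mathbb E\sum_{t=1}^T\Delta_{A_t}.$$
For gap-dependent bounds, define
$$\psi(x)=\min\Big\{\frac{\log T}{x},\sqrt{T\log T}\Big\},\qquad \Psi(\tau)=\sum_{a\ne a^*}\psi(\Delta_a).$$
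Tasks are drawn from an arbitrary unknown distribution $\mathcal D$.

**Softmax Attention.** Round $s$ is embedded as the token $(\mathbf e_{A_s},r_s,0)\in\mathbb R^{K+2}$. The query token is $\mathbf q=(\mathbf 0,0,1)$. Let $\mathbf E$ have the history tokens and $\mathbf q$ as its columns. At the query position, a head with key-query matrix $\mathbf W^{KQ}$ returns
$$\mathbf h(\mathbf w;\mathcal H)=\mathbf E\,\mathrm{softmax}(\mathbf E^\top\mathbf w),\qquad \mathbf w=\mathbf W^{KQ}\mathbf q.$$
Only the column $\mathbf w$ of $\mathbf W^{KQ}$ affects this output or receives gradient.

**The Backbone.** We allow another network $f$ to add to the logits. It may read the prompt, have any depth, and be trained by any method. Taking $f=0$ gives the plain one-layer model.

**Assumption 3.1.** The backbone $f_k$ used at training step $k$ is determined before that step and satisfies $|f_k|\le F$. It is held fixed when we differentiate with respect to the attention weights.

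## 4 Theoretical Framework for the Emergence of ICPO

**The Forward Pass.** With $m$ heads and output-value matrices $\mathbf V_i\in\mathbb R^{K\times(K+2)}$, the policy is
$$\pi_{\theta}(\cdot\mid\mathcal H)=\mathrm{softmax}\Big(\frac1{\sqrt m}\sum_{i=1}^m\mathbf V_i\,\mathbf h(\mathbf w_i;\mathcal H)+f(\mathcal H,\cdot)\Big),\qquad \theta=(\mathbf V_i,\mathbf w_i)_{i\le m}.\tag{1}$$
We initialize $\mathbf V_i=0$ and draw the $\mathbf w_i\sim\mathcal N(0,\sigma^2\mathbf I)$ independently.

**Training Objective.** At step $k=0,\dots,B-1$, draw $\tau_k\sim\mathcal D$ and obtain a *label* $Y_k\in[K]$, meant to be a good response. The label may depend on the task and on earlier training. Then run the current policy $\pi_k$ on $\tau_k$ for $T$ rounds with fresh randomness. Holding the resulting histories fixed, update
$$\theta^{(k+1)}=\theta^{(k)}-\eta\nabla\ell_k(\theta^{(k)}),\qquad \ell_k(\theta)=-\frac1T\sum_{t=1}^T\log\pi_\theta(Y_k\mid\mathcal H_{t-1}).\tag{2}$$
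All proofs apply unchanged to mini-batch and population gradients.

We measure the regret of a uniformly random checkpoint on a fresh task, and the error of the labels:
$$\overline{\mathrm{Reg}}=\frac1B\sum_{k<B}\mathbb E\,\mathrm{Reg}(\pi_k,\tau_k),\qquad \varepsilon_{\rm lab}=\frac1B\sum_{k<B}\mathbb E\,\Delta_{Y_k}.$$
Optimal labels have $\varepsilon_{\rm lab}=0$. Section 5 obtains $T\varepsilon_{\rm lab}\le1$ from rewards alone.

### 4.1 Theoretical Guarantees

**Theorem 4.1 (Optimal regret from random initialization).** There are absolute constants $c,C$ such that the following holds. Let $2\le K\le T$, $\sqrt{\log T}\le\sigma\le T$ and $0<\eta\le1$. Suppose that
$$\eta B\ge(1+F)\,T^{c},\qquad m\ge(\eta B)^2\,T^{c}.$$
Then, for every task distribution and every backbone satisfying Assumption 3.1, training (1) by (2) gives both
$$\overline{\mathrm{Reg}}\le C\sqrt{KT}+T\varepsilon_{\rm lab}\qquad\text{and}\qquad \overline{\mathrm{Reg}}\le C\,\mathbb E_{\tau\sim\mathcal D}\Psi(\tau)+CT\varepsilon_{\rm lab}.$$

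The first rate is optimal: for some $\mathcal D$, every policy has regret $\Omega(\sqrt{KT})$ (Auer et al., 2002). The second is logarithmic in $T$ when the gaps are bounded away from zero. When the gaps have bounded densities it is $O(K\log^2T)$, the optimal order in $T$ for smooth priors (Lai, 1987). Training uses no knowledge of which case holds.

The theorem rests on the following notion.

**Definition 4.2 (Certificate).** For a score $U(\mathcal H,a)$, a policy $\pi$, a task $\tau$ and a fixed label $Y$, put
$$\mathcal G(U)=\mathbb E_{\pi,\tau}\sum_{t=1}^T\big[U(\mathcal H_{t-1},Y)-U(\mathcal H_{t-1},A_t)\big].$$
We call $U$ an *$R$-certificate* for a class of labeled tasks if every member of the class and every policy satisfy
$$\mathrm{Reg}(\pi,\tau)\le R+T\Delta_Y+\mathcal G(U).$$
We write $\mathcal G_k$ for $\mathcal G$ evaluated at $(\pi_k,\tau_k,Y_k)$.

Upper confidence bounds are certificates because of the identity
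$$\mathrm{Reg}-T\Delta_Y-\mathcal G(U)=\mathbb E\sum_{t=1}^T\Big(\big[\mu(Y)-U(\mathcal H_{t-1},Y)\big]+\big[U(\mathcal H_{t-1},A_t)-\mu(A_t)\big]\Big).\tag{3}$$
Optimism controls the first bracket. The second shrinks as a response is tried more often. If some parameter direction shifts the logits by $U$, then $-\mathcal G(U)/T$ is the expected derivative of the loss in that direction. Large regret therefore forces a large gradient, always along the same direction.

**Theorem 4.3 (SGD inherits every certificate).** Consider any model whose logits at step $k$ are $\langle\mathbf v,\phi_k(\mathcal H,a)\rangle+f_k(\mathcal H,a)$. Suppose that Assumption 3.1 holds, that $\phi_k$ is determined before step $k$, and that $\|\phi_k(\mathcal H,a)-\phi_k(\mathcal H,a')\|\le G$. Train $\mathbf v$ from zero by (2). Then, for every fixed $\mathbf u$,
$$\frac1B\sum_{k<B}\mathbb E\,\mathcal G_k(\langle\mathbf u,\phi_k\rangle)\le\mathcal E(\mathbf u):=T\|\mathbf u\|\sqrt{\frac{2(2F+\log K)/\eta+G^2}{B}}.$$
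In particular, if every $\langle\mathbf u,\phi_k\rangle$ is an $R$-certificate, then $\overline{\mathrm{Reg}}\le R+T\varepsilon_{\rm lab}+\mathcal E(\mathbf u)$.

The parameters need not converge, and the loss may stay far above that of the posterior. The direction $\mathbf u$ is used only in the analysis. This is why one run satisfies several regret bounds at once.

Certificates are also necessary. Let $\mathcal M\subset(0,1)^K$ be a set of Bernoulli mean vectors, each labeled by an optimal response, such that every response occurs as a label. Fix a finite-dimensional feature map $\phi$ that does not read the prompt. A *stationary configuration* consists of:

- a finitely supported task distribution with means in $\mathcal M$ and arbitrary prompts;
- a bounded backbone;
- a vector $\mathbf v$ at which the expected gradient of (2) in $\mathbf v$ vanishes.

**Theorem 4.4 (Exact characterization).** The supremum of the expected regret over stationary configurations equals the least $R$ for which some $\langle\mathbf u,\phi\rangle$ is an $R$-certificate for $\mathcal M$.

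**Proposition 4.5 (Linear attention can be trapped).** Replace the heads in (1) by linear heads $\mathbf E\mathbf E^\top\mathbf w/\rho_t$, with any fixed query token and any deterministic normalizers $\rho_t>0$. There are a distribution on four two-armed tasks, with optimal labels, and a fixed backbone with the following property. For every $T$, every $m$ and all initial $\mathbf w_i$, population gradient descent from $\mathbf V_i=0$ never moves and has regret $3T/40$. On the same instance, softmax attention trained as in Theorem 4.1 has regret $O(\log T)$.

**Remark 4.6.** The softmax denominator accounts for this difference. Suppose a head gives weight $1$ to each of the $n$ attempts at response $a$, weight $\lambda$ to the query token, and negligible weight elsewhere. The attention that the query pays to itself is then $\lambda/(n+\lambda)$, which is a count-based exploration bonus. Random initialization supplies such heads for every response and every dyadic scale $\lambda\le T$.

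**Remark 4.7.** Yu et al. (2026) assume teacher logits and a coverage condition, and conclude that the teacher is reproduced. Theorem 4.1 uses one label per task and concludes optimal regret. It also has neither the distribution ratio nor the approximation error that appear in Lin et al. (2024).

## 5 Self-Improvement from Rewards Alone

Either of the following procedures produces labels without an expert.

**Best-of-$K$ Labels.** Evaluate every response $L$ times and keep the one with the highest average reward.

**Challenger Labels.** Run the current model once on the task, separately from the rollout in (2), and select one of its $T$ responses uniformly. Independently draw a challenger from a base policy. Evaluate both $L$ times and keep the one with the higher average reward. The model is thus trained on a local improvement of its own behavior.

**Corollary 5.1.** Best-of-$K$ labels with $L\ge T^2\log K$ have $T\varepsilon_{\rm lab}\le1$, so both bounds of Theorem 4.1 hold without the label term. For challenger labels, suppose that on every task the base policy returns an optimal response with probability at least $1/\Gamma$. Then any bound $\overline{\mathrm{Reg}}\le R+T\varepsilon_{\rm lab}$ implies
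$$\overline{\mathrm{Reg}}\le\Gamma\big(R+T/\sqrt L\big).$$

**Self-Assessed Rewards.** Suppose the context contains only self-assessed rewards in $[0,1]$, independent across attempts and with means $\nu(a)$. Regret and label error are still measured by the true quality $\mu$.

**Corollary 5.2.** Suppose $|\mu(a)-\alpha_a\nu(a)-\beta_a|\le\zeta$ on all tasks, for unknown task-independent numbers with $|\alpha_a|,|\beta_a|\le\kappa$. Under the conditions of Theorem 4.1,
$$\overline{\mathrm{Reg}}\le C\kappa\sqrt{KT}+2\zeta T+T\varepsilon_{\rm lab}.$$

For example, an informative binary self-verifier with fixed, response-dependent error rates has $\zeta=0$. Accurate labels during training then suffice for self-improvement at test time without ground-truth feedback.

## 6 Large Response Spaces and Multi-Step Responses

**Linear Rewards.** Suppose the prompt supplies embeddings $\mathbf x_a\in\mathbb R^d$ with $\|\mathbf x_a\|\le1$, and that $\mu(a)=\langle\vartheta,\mathbf x_a\rangle$ with $\|\vartheta\|\le1$. We use one ridge-regression head, the mesa-layer of von Oswald et al. (2023). Its keys and queries are tied: $\mathbf y_a=\mathbf W\mathbf x_a$ with $\mathbf W\in\mathbb R^{d\times d}$. Each candidate attends to the history and to itself:
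$$\phi(\mathcal H_t,a)=\Big[\sum_{s\le t}\tbinom{r_s}{0}\mathbf y_{A_s}^\top+\tbinom01\mathbf y_a^\top\Big]\Big(\mathbf I+\sum_{s\le t}\mathbf y_{A_s}\mathbf y_{A_s}^\top+\mathbf y_a\mathbf y_a^\top\Big)^{-1}\mathbf y_a\in\mathbb R^2.$$
The logits are $\langle\mathbf v,\phi\rangle+f$.

**Theorem 6.1.** Let $T\ge2$ and let Assumption 3.1 hold. Train $\mathbf v$ from zero by (2) with $\eta=1$. Update $\mathbf W$ between steps by any rule that keeps $\mathbf I\preceq\mathbf W^\top\mathbf W\preceq T\mathbf I$. If $B\ge T^2(T+F+\log K)$, then for every $K$ and every distribution of such tasks,
$$\overline{\mathrm{Reg}}\le Cd\sqrt T\log T+T\varepsilon_{\rm lab}.$$

Here one head suffices, its keys may move far from their initial values, and $K$ may be exponential in $d$.

**Multi-Step Responses.** Now let a task be a Markov decision process with $K$ actions, a fixed initial state, and $S$ states in total, arranged in $H$ layers. Rewards lie in $[0,1]$. One response is one episode, and regret is measured against the optimal value over $T$ episodes. A label is an independent trajectory $(s_h^*,a_h^*)_{h\le H}$ of a reference policy. The mean suboptimality of that policy is $\varepsilon_{\rm lab}$. The loss is next-action cross-entropy:
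$$\ell=-\frac1T\sum_{t=1}^T\sum_{h=1}^H\log\pi(a_h^*\mid s_h^*,\mathcal H_{t-1}).$$

We use an $H$-layer network with the form of soft value iteration (Ziebart et al., 2010). A pair $(s,a)$ in layer $h$ attends to its $n=n(s,a)$ transitions $(r_i,s_i')$ from earlier episodes. It also attends to itself, with weight $\lambda$:
$$z(s,a)=f(\mathcal H,s,a)+\frac{\lambda v_h+\sum_{i\le n}\big[v_{\rm r}r_i+\bar z(s_i')\big]}{\lambda+n},\qquad \bar z(s)=\log\sum_ae^{z(s,a)}.\tag{4}$$
We set $\bar z=0$ after the last layer and $\pi(a\mid s,\mathcal H)=e^{z(s,a)-\bar z(s)}$. The trained vector is $\mathbf v=(v_{\rm r},v_1,\dots,v_H)$. The loss need not be convex in $\mathbf v$.

**Theorem 6.2.** Let $2\le K\le T$ and $\lambda=H\sqrt{T/K}$, and let Assumption 3.1 hold. Train $\mathbf v$ from zero by on-policy SGD with $\eta=1$ for $B\ge HT(1+F+\log K)$ steps. Then, for every task distribution,
$$\overline{\mathrm{Reg}}\le CH^2S\sqrt{KT}\log T+T\varepsilon_{\rm lab}.$$

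## 7 Conclusion

Cross-entropy training on a model's own attempts produces in-context policy optimization with optimal regret. It requires an optimistic direction in parameter space, and random softmax attention has one.

Our guarantees concern a random checkpoint at the training horizon. Theorem 4.1 uses a wide layer whose attention patterns move little, with large polynomial exponents and an initialization scale of at least $\sqrt{\log T}$. The smaller models of Section 6 build in more structure. Last-iterate guarantees, narrow softmax layers and policy-gradient training remain open.

# Appendix

## A Proofs and Technical Details for Section 4

### A.1 Preliminaries and Key Lemmas

The first lemma is the potential argument for the perceptron (Novikoff, 1962).

**Lemma A.1 (Averaged gradients vanish).** Let $\mathbf v^{(0)}=0$ and $\mathbf v^{(k+1)}=\mathbf v^{(k)}-\eta\nabla_k$. Suppose $\|\nabla_k\|\le G$ and $-\langle\nabla_k,\mathbf v^{(k)}\rangle\le\Lambda$ for all $k$. Then
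$$\Big\|\frac1B\sum_{k<B}\nabla_k\Big\|\le\sqrt{\frac{2\Lambda/\eta+G^2}{B}}.$$

*Proof.* Each step increases $\|\mathbf v\|^2$ by at most $2\eta\Lambda+\eta^2G^2$, and $\sum_{k<B}\nabla_k=-\mathbf v^{(B)}/\eta$. ∎

For the rest of this subsection, let $2\le K\le T$ and $J=\lfloor\log_2T\rfloor$. Histories have fewer than $T$ rounds. Given a history and a response $a$, let $n$ be the number of attempts at $a$ and $g$ their total reward. For $0\le j\le J$, define the *ideal head*
$$\mathbf h_{a,j}(\mathcal H)=\frac{(n\mathbf e_a,\ g,\ 2^j)}{n+2^j}.$$
Call a score *simple* if
$$U(\mathcal H,a)=\sum_{j=0}^J\langle\mathbf c_{a,j},\mathbf h_{a,j}(\mathcal H)\rangle\quad\text{with}\quad\sum_j\|\mathbf c_{a,j}\|_1\le30T\ \text{ for each }a.$$

**Lemma A.2 (Certificates from ideal heads).** There are simple scores $U_1,U_2$, depending only on $K$ and $T$, such that every task, label and policy satisfy
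$$\mathrm{Reg}\le C\sqrt{KT}+T\Delta_Y+\mathcal G(U_1),\qquad \mathrm{Reg}\le C\Psi+CT\Delta_Y+\mathcal G(U_2).$$

*Proof.* For thresholds $\chi_j\in[0,\sqrt{2\log T}]$, put
$$U(\mathcal H,a)=\frac g{n+1}+b(n),\qquad b(n)=3\sum_{j=0}^J(1+\chi_j)\,2^{-j/2}\,\frac{2^j}{n+2^j}.$$
The coefficients sum to at most $1+11(1+\sqrt{2\log T})\le15T$. Hence both $U$ and $2U$ are simple.

Draw the rewards of each response in advance. Let $M_a(n)$ be the sum of the first $n$ centered rewards of $a$, and define
$$Z_{a,j}=2^{-j/2}\max_{n<2^{j+1}}|M_a(n)|,\qquad D_a=\sum_{j=0}^J2^{-j/2}(Z_{a,j}-\chi_j)_+.$$
Hoeffding's maximal inequality gives $\mathbb P(Z_{a,j}>x)\le2e^{-x^2}$. Integrating the tail gives
$$\mathbb ED_a\le2\sum_j2^{-j/2}e^{-\chi_j^2}.\tag{5}$$

Write $\mathrm{err}_a(n)=|g/(n+1)-\mu(a)|=|M_a(n)-\mu(a)|/(n+1)$. Choose $j$ with $2^j\le n+1<2^{j+1}$. Then $b(n)\ge(1+\chi_j)2^{-j/2}$, so
$$\mathrm{err}_a(n)\le2^{-j/2}(Z_{a,j}+1)\le b(n)+D_a.\tag{6}$$
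In particular, $\mu(a)-U(\mathcal H,a)\le D_a$. Let $n_t$ count the attempts at $A_t$ before round $t$, and let $N_a$ count all attempts at $a$.

*Minimax bound.* Let $N=T/K$ and $\chi_j^2=\log_+(N/2^j)$. These thresholds follow Audibert and Bubeck (2009) and Bubeck and Liu (2013). Summing two geometric series in (5) gives
$$T\,\mathbb ED_a\le14\sqrt{KT}.\tag{7}$$

Comparison with an integral and Jensen's inequality give
$$\sum_t\frac{1}{n_t+2^j}\le2\sum_a\log(1+N_a/2^j)\le2K\log(1+N/2^j).$$
With $x_j=2^j/N$, it follows that
$$\sum_tb(n_t)\le6K\sqrt N\sum_j\sqrt{x_j}\,\Big(1+\sqrt{\log_+(1/x_j)}\Big)\log(1+1/x_j)\le C\sqrt{KT}.$$
The last step holds because the $j$th summand is at most $C\min(x_j,1/x_j)^{1/4}$.

Next let $X_{a,n}=|M_a(n)|/(n+1)$, so that $\mathrm{err}_a(n)\le X_{a,n}+b(n)$. Hoeffding's inequality gives $\mathbb P(X_{a,n}>x)\le2e^{-2(n+1)x^2}$. For $\epsilon>0$, therefore,
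$$\sum_{n\ge0}\mathbb E(X_{a,n}-\epsilon)_+\le\sum_{n\ge1}\sqrt{\frac{\pi}{2n}}\,e^{-2n\epsilon^2}\le\frac\pi{2\epsilon}.$$
Each pair $(a,n)$ equals $(A_t,n_t)$ at most once. Thus $\mathbb E\sum_tX_{A_t,n_t}\le T\epsilon+K\pi/(2\epsilon)$. Taking $\epsilon=\sqrt{K/T}$ yields
$$\mathbb E\sum_t\big[\mathrm{err}_{A_t}(n_t)+b(n_t)\big]\le C\sqrt{KT}.\tag{8}$$
Equations (7) and (8) bound the two brackets in (3). Take $U_1=U$.

*Gap-dependent bound.* Let $\chi_j^2=2\log T$. Then $\mathbb ED_a\le7/T^2$ by (5). Splitting the sum defining $b$ at $2^j=n+1$ gives $b(n)\le C\sqrt{\log T/(n+1)}$.

The summand in (3) vanishes when $A_t=Y$. Otherwise, by (6), it is at most $2b(n_t)+\sum_aD_a$. For an absolute constant $C_1\ge1$, we obtain
$$\mathrm{Reg}\le T\Delta_Y+\mathcal G(U)+7+C_1\,\mathbb E\sum_{a\ne Y}\sqrt{N_a\log T}.$$
By the AM-GM inequality and $N_a\le T$,
$$C_1\sqrt{N_a\log T}\le\tfrac12N_a\Delta_a+C_1^2\,\psi(\Delta_a).$$
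Also $\psi(0)\le\psi(x)+Tx$ for all $x\ge0$, so $\sum_{a\ne Y}\psi(\Delta_a)\le\Psi+T\Delta_Y$. Finally, $\mathbb E\sum_aN_a\Delta_a=\mathrm{Reg}$ and $\Psi\ge\log2$. Rearranging proves the claim with $U_2=2U$. ∎

**Lemma A.3 (Random heads approximate ideal heads).** Let $\delta=1/(300T^2)$ and $\sqrt{\log T}\le\sigma\le T$. There are disjoint sets $\mathcal W_{a,j}\subset\mathbb R^{K+2}$ with two properties.

1. Each has $\mathcal N(0,\sigma^2\mathbf I)$-probability at least $p_0=T^{-C}$.
2. If $\mathbf w$ is within distance $\delta$ of $\mathcal W_{a,j}$, then $\|\mathbf h(\mathbf w;\mathcal H)-\mathbf h_{a,j}(\mathcal H)\|_\infty\le5\delta$ for all $\mathcal H$.

*Proof.* Write $\mathbf w=(w_1,\dots,w_K,w_{\rm r},w_{\rm q})$. Put $s_0=\sigma\sqrt{2\log(2K)}$ and $L_0=\log(T/\delta)$. Define $\mathcal W_{a,j}$ by
$$w_{a'}\le s_0\ \ (a'\ne a),\qquad 0\le w_a-s_0-L_0\le1,\qquad |w_{\rm q}-w_a-j\log2|\le\delta,\qquad |w_{\rm r}|\le\delta.$$
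These sets are disjoint.

By a union bound, the first condition has probability at least $1/2$. The others define a region of volume $4\delta^2$ in $(w_a,w_{\rm q},w_{\rm r})$, on which $|w_a|,|w_{\rm q}|\le s_0+2L_0$. The probability of $\mathcal W_{a,j}$ is therefore at least
$$2\delta^2(2\pi\sigma^2)^{-3/2}\,e^{-1/2}\,(2K)^{-4}\,e^{-8L_0^2/\sigma^2}\ge T^{-C}.$$

Now let $\mathbf w\in\mathcal W_{a,j}$, and divide the unnormalized attention weights by $e^{w_a}$. Each attempt at $a$ has weight within a factor $e^\delta$ of $1$. The query has weight within the same factor of $2^j$. All other tokens together have weight at most $\delta e^\delta$.

These weights are within $3\delta(n+2^j)$ of the ideal weights in $\ell_1$. After normalization, the total variation distance is at most $3\delta$. Token coordinates lie in $[0,1]$, so each output coordinate differs by at most $3\delta$.

Finally, the Jacobian of $\mathbf h$ in $\mathbf w$ is the covariance of the tokens under the attention weights. Tokens have squared norm at most $2$, so its operator norm is at most $2$. Moving $\mathbf w$ by $\delta$ thus adds at most $2\delta$ to the error. ∎

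### A.2 From Gradients to Regret

*Proof of Theorem 4.3.* The gradient $\nabla_k$ of $\ell_k$ in $\mathbf v$ satisfies
$$-\nabla_k=\frac1T\sum_t\Big[\phi_k(\mathcal H_{t-1},Y_k)-\sum_a\pi_k(a\mid\mathcal H_{t-1})\,\phi_k(\mathcal H_{t-1},a)\Big].$$
Hence $\|\nabla_k\|\le G$. With everything else fixed, $\ell_k$ is nonnegative and convex in $\mathbf v$. Therefore
$$-\langle\nabla_k,\mathbf v^{(k)}\rangle\le\ell_k(0)-\ell_k(\mathbf v^{(k)})\le2F+\log K.$$

Condition on the training past, $\tau_k$ and $Y_k$. The rollout draws $A_t$ from the same distribution $\pi_k(\cdot\mid\mathcal H_{t-1})$ that appears in $\nabla_k$. So the conditional expectation of $-T\langle\mathbf u,\nabla_k\rangle$ is $\mathcal G_k(\langle\mathbf u,\phi_k\rangle)$. Average over $k$, and apply the Cauchy-Schwarz inequality and Lemma A.1. The regret bound follows from Definition 4.2. ∎

### A.3 Training from Random Initialization

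*Proof of Theorem 4.1.* By Lemma A.2 and $\Psi\ge\log 2$, it suffices to prove that every simple score $U$ satisfies
$$\frac1B\sum_{k<B}\mathbb E\,\mathcal G_k(U)\le3.\tag{9}$$
Model (1) has the form of Theorem 4.3, with
$$\mathbf v=(\mathbf V_i)_{i\le m},\qquad \phi_k(\mathcal H,a)=m^{-1/2}\big(\mathbf e_a\mathbf h(\mathbf w_i^{(k)};\mathcal H)^\top\big)_{i\le m},\qquad G=2.$$

*The heads move little.* This step is a lazy-training estimate (Chizat et al., 2019). The gradient of cross-entropy in the logits has norm at most $\sqrt2$. Thus $\|\nabla_{\mathbf V_i}\ell_k\|\le2/\sqrt m$ and $\|\mathbf V_i^{(k)}\|\le2\eta k/\sqrt m$. The Jacobian bound in the proof of Lemma A.3 then gives $\|\nabla_{\mathbf w_i}\ell_k\|\le4\sqrt2\,\eta k/m$. For $c$ large enough and all $k\le B$,
$$\|\mathbf w_i^{(k)}-\mathbf w_i^{(0)}\|\le3(\eta B)^2/m\le\delta.$$

*One direction represents $U$ throughout training.* Let $I_{a,j}=\{i:\mathbf w_i^{(0)}\in\mathcal W_{a,j}\}$. Call the initialization good if $|I_{a,j}|\ge mp_0/2$ for all $a,j$. By a Chernoff bound, this fails with probability at most $K(J+1)e^{-mp_0/8}$. For $c$ large enough, that is at most $1/(60T^2)$.

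Condition on a good initialization. Set
$$\mathbf u_i=\frac{\sqrt m}{|I_{a,j}|}\,\mathbf e_a\mathbf c_{a,j}^\top\quad\text{for }i\in I_{a,j},$$
and set $\mathbf u_i=0$ for all other heads. Then $\|\mathbf u\|^2\le2K(30T)^2/p_0\le T^C$. By Lemma A.3, at every step,
$$|\langle\mathbf u,\phi_k(\mathcal H,a)\rangle-U(\mathcal H,a)|\le5\delta\cdot30T=\frac1{2T}.$$
Hence $\mathcal G_k(U)\le\mathcal G_k(\langle\mathbf u,\phi_k\rangle)+1$.

*Conclusion.* For $c$ large enough, $\mathcal E(\mathbf u)\le1$. Theorem 4.3 bounds the average in (9) by $2$, conditionally on any good initialization. Since $|\mathcal G_k(U)|\le60T^2$ always, bad initializations contribute at most $1$. This proves (9). ∎

### A.4 Stationary Points

*Proof of Theorem 4.4.* At a stationary configuration, the task average of $\mathcal G(\langle\mathbf u,\phi\rangle)$ is zero for every $\mathbf u$. An $R$-certificate therefore bounds the expected regret by $R$.

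For the converse, consider policies that ignore the prompt. Call such a policy *positive* if it gives every response positive probability at every history. Let $\mathbf x(\pi,\mu)$ be the vector $\mathcal G(\phi)$, taken coordinatewise. Let $\mathcal C$ be the convex hull of the points $(\mathbf x(\pi,\mu),\mathrm{Reg}(\pi,\mu))$ with $\pi$ positive and $\mu\in\mathcal M$. Let $\mathcal X$ be its projection onto the first component. On $\mathcal X$, define the bounded concave function
$$\varrho(\mathbf x)=\sup\{r:(\mathbf x,r)\in\mathcal C\}.$$

*Every point $(0,r)\in\mathcal C$ gives a stationary configuration with regret $r$.* Write the point as a finite mixture of pairs $(\pi^i,\mu^i)$. Give task $i$ the prompt $i$ and the means $\mu^i$. Let the backbone output $\log\pi^i$ on prompt $i$, and take $\mathbf v=0$. This backbone is bounded because there are finitely many histories.

*The origin lies in the relative interior of $\mathcal X$.* Take any finitely supported prior on $\mathcal M$ that includes every label. Let $\pi^{\rm TS}$ sample from the posterior law of the label. This policy is positive, since every reward sequence has positive likelihood. Under it, $Y$ and $A_t$ have the same law given $\mathcal H_{t-1}$. So the prior average of $\mathbf x(\pi^{\rm TS},\mu)$ is zero, and $0\in\mathcal X$.

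Suppose $0$ is not in the relative interior. Then some $\mathbf u$ satisfies $\langle\mathbf u,\mathbf x\rangle\ge0$ on $\mathcal X$, with $\langle\mathbf u,\mathbf x(\pi^0,\mu^0)\rangle>0$ for some $\pi^0,\mu^0$. Choose the prior above to include $\mu^0$. Nonnegative terms with average zero must all vanish, so $\langle\mathbf u,\mathbf x(\pi^{\rm TS},\mu^0)\rangle=0$.

Every policy is a mixture of the finitely many deterministic policies, obtained by drawing its action at each history in advance. For $\pi^{\rm TS}$, all mixture weights are positive. By continuity, $\langle\mathbf u,\mathbf x(\pi,\mu^0)\rangle\ge0$ for each deterministic $\pi$. These numbers therefore all vanish, which contradicts the choice of $\pi^0$.

*A supergradient is a certificate.* A concave function has a supergradient at each relative interior point of its domain. Let $\mathbf u$ be a supergradient of $\varrho$ at $0$. For positive $\pi$,
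$$\mathrm{Reg}(\pi,\mu)\le\varrho(\mathbf x(\pi,\mu))\le\varrho(0)+\mathcal G(\langle\mathbf u,\phi\rangle).$$
By continuity, the outer inequality holds for all $\pi$. Thus $\langle\mathbf u,\phi\rangle$ is a $\varrho(0)$-certificate, while stationary configurations have regret arbitrarily close to $\varrho(0)$. ∎

*Proof of Proposition 4.5.* The prompt is a hint in $\{1,2\}$. The backbone plays the hint with probability $3/4$, regardless of the history. Let $p$ be its probability of response 1, and put $X=\mathbf 1\{Y=1\}-p$. Use the following Bernoulli tasks.

| Probability | Hint | $(\mu(1),\mu(2))$ | $p$ | Probability $\times\,X$ |
|---|---|---|---|---|
| $3/8$ | 1 | $(0.4,\,0.2)$ | $3/4$ | $+3/32$ |
| $1/8$ | 1 | $(0.6,\,0.8)$ | $3/4$ | $-3/32$ |
| $3/8$ | 2 | $(0.2,\,0.4)$ | $1/4$ | $-3/32$ |
| $1/8$ | 2 | $(0.8,\,0.6)$ | $1/4$ | $+3/32$ |

Direct calculation gives
$$\mathbb EX=\mathbb E[Xp]=\mathbb E[Xp\,\mu(1)]=\mathbb E[X(1-p)\mu(2)]=0.$$
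When all $\mathbf V_i=0$, the policy is the backbone's. Hence $\mathbb E[X\,\mathbf 1\{A_s=a,\,r_s=r\}]=0$ for all $s,a,r$.

A linear head is an affine function of these indicators, and the gradient of the loss in the logits is $(-X,X)$. So the expected gradient in each $\mathbf V_i$ is zero. The gradient in $\mathbf w_i$ is zero because $\mathbf V_i=0$. The parameters never move.

Each round selects the worse response with probability $3/8$, at cost $1/5$. This gives regret $3T/40$. For softmax heads, apply Theorem 4.1 with $F=\log3$ and $\Psi\le5\log T$. ∎

## B Proofs and Technical Details for Sections 5 and 6

### B.1 Labels and Self-Assessment

*Proof of Corollary 5.1.* Let $Y$ maximize the empirical means $\hat\mu$, each based on $L$ evaluations. Since $\hat\mu(Y)\ge\hat\mu(a^*)$, the sub-Gaussian maximal inequality gives
$$\mathbb E\Delta_Y\le\mathbb E\max_a[\hat\mu(a)-\mu(a)]\le\sqrt{\frac{\log K}{2L}}.$$
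This proves the first claim.

For the second, let $A$ be the model's selected response and $A'$ the challenger. Apply the same estimate to these two responses and use their independence given the task:
$$\mathbb E\Delta_Y\le\mathbb E\min(\Delta_A,\Delta_{A'})+L^{-1/2}\le(1-1/\Gamma)\,\mathbb E\Delta_A+L^{-1/2}.$$
Averaging over training gives $T\varepsilon_{\rm lab}\le(1-1/\Gamma)\overline{\mathrm{Reg}}+T/\sqrt L$. Substitute this into the assumed bound and rearrange. ∎

*Proof of Corollary 5.2.* We may assume $\kappa>0$. Use the minimax thresholds of Lemma A.2, with $\mathrm{err}$ and $D_a$ defined relative to $\nu$. Put
$$U(\mathcal H,a)=\alpha_a\frac g{n+1}+\beta_a+\kappa\,b(n).$$
Since $1=\frac n{n+1}+\frac1{n+1}$, the score $U/\kappa$ is simple. By (6),
$$\mu(a)-U\le\kappa D_a+\zeta,\qquad U-\mu(a)\le\kappa\big[\mathrm{err}_a(n)+b(n)\big]+\zeta.$$
By (3), (7) and (8), $U$ is a $(C\kappa\sqrt{KT}+2\zeta T)$-certificate. Apply (9) to $U/\kappa$. ∎

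### B.2 Linear Rewards

*Proof of Theorem 6.1.* Fix an admissible $\mathbf W$. For a candidate with embedding $\mathbf x$, define
$$\Sigma_t=(\mathbf W^\top\mathbf W)^{-1}+\sum_{s\le t}\mathbf x_{A_s}\mathbf x_{A_s}^\top,\qquad \hat\mu=\mathbf x^\top\Sigma_t^{-1}\sum_{s\le t}r_s\mathbf x_{A_s},\qquad \omega=\mathbf x^\top\Sigma_t^{-1}\mathbf x.$$
The Sherman-Morrison formula gives $\phi=(\hat\mu,\omega)/(1+\omega)$. Since $|\hat\mu|\le\sqrt{T\omega}$, the first coordinate has magnitude at most $\sqrt T/2$. We may therefore take $G^2=T+1$.

Let $\mathbf u=(1,1+\sqrt T)$ and $U=\langle\mathbf u,\phi\rangle$. This is the ridge prediction after adding one fictitious high reward at the candidate, a device also used by Foster et al. (2018). It satisfies $|U|\le3\sqrt T$ and
$$U-\mu=\frac{(\hat\mu-\mu)+(1+\sqrt T-\mu)\,\omega}{1+\omega}.$$

Since $\Sigma_T\preceq(1+T^2)\Sigma_0$, we have $\log(\det\Sigma_T/\det\Sigma_0)\le d\log(1+T^2)$. The reward noise is $\tfrac12$-sub-Gaussian. Theorem 1 of Abbasi-Yadkori et al. (2011) then states that, with probability at least $1-1/T$, for all $t$,
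$$\Big\|\sum_{s\le t}\big(r_s-\mu(A_s)\big)\mathbf x_{A_s}\Big\|_{\Sigma_t^{-1}}^2\le\frac14\log\frac{\det\Sigma_t}{\det\Sigma_0}+\frac12\log T.$$
Also $\|\vartheta\|_{\Sigma_0}\le1$. On this event, with $\gamma=Cd\log T$, every candidate at every round satisfies
$$|\hat\mu-\mu|\le\sqrt{\gamma\omega}\le\sqrt T\,\omega+\frac{\gamma}{4\sqrt T}.$$
Consequently,
$$-\frac\gamma{4\sqrt T}\le U-\mu\le\frac\gamma{4\sqrt T}+3\sqrt T\,\frac\omega{1+\omega}.$$

Along the chosen responses,
$$\sum_t\frac{\omega_t}{1+\omega_t}\le\sum_t\log(1+\omega_t)=\log\frac{\det\Sigma_T}{\det\Sigma_0}.$$
The failure event contributes $O(\sqrt T)$ to (3). Hence $U$ is a $Cd\sqrt T\log T$-certificate for every admissible $\mathbf W$, with the same $\mathbf u$. Theorem 4.3 applies with $\mathcal E(\mathbf u)\le6\sqrt T$. ∎

### B.3 Multi-Step Responses

*Proof of Theorem 6.2.* Fix a history. Let $q_{\mathbf u}$ and $\bar q_{\mathbf u}$ be the derivatives of $z$ and $\bar z$ in direction $\mathbf u$. Differentiating (4) gives
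$$q_{\mathbf u}(s,a)=\frac{\lambda u_h+\sum_{i\le n}[u_{\rm r}r_i+\bar q_{\mathbf u}(s_i')]}{\lambda+n},\qquad \bar q_{\mathbf u}(s)=\sum_a\pi(a\mid s)\,q_{\mathbf u}(s,a).$$
Moreover, $\langle\mathbf u,\nabla\log\pi(a\mid s)\rangle=q_{\mathbf u}(s,a)-\bar q_{\mathbf u}(s)$.

*The hypotheses of Lemma A.1 hold.* Backward induction gives $|q_{\mathbf u}|\le H\|\mathbf u\|$, so we may take $G=2H^2$. Put $e=z-q_{\mathbf v}$ and $\bar e=\bar z-\bar q_{\mathbf v}$. Then
$$e(s,a)=f(\mathcal H,s,a)+\frac{\sum_{i\le n}\bar e(s_i')}{\lambda+n},\qquad \bar e(s)=\sum_a\pi(a\mid s)\big[e(s,a)-\log\pi(a\mid s)\big].$$
Thus $|e|,|\bar e|\le H(F+\log K)$, and
$$q_{\mathbf v}-\bar q_{\mathbf v}=\log\pi-e+\bar e\le2H(F+\log K).$$
Summing over the $H$ steps of the label, we may take $\Lambda=2H^2(F+\log K)$.

*The gradient controls the value gap.* Take $u_{\rm r}=1$ and $u_h=2(H-h+1)$, an optimistic direction in the spirit of R-max (Brafman and Tennenholtz, 2002). Write $q=q_{\mathbf u}$. Backward induction gives $0\le q\le u_h$ in layer $h$. Define
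$$y(s,a)=\mathbb E[r+\bar q(s')\mid s,a]\in[0,u_h-1],\qquad \xi=q-y,$$
where the expectation is over a fresh transition. Note that $|\xi|\le2H$.

Let $\mathrm{val}$ denote expected return. For a fresh episode of any policy $\pi'$, telescoping gives
$$\mathbb E_{\pi'}\sum_h[q(s_h,a_h)-\bar q(s_h)]=\mathrm{val}(\pi')+\mathbb E_{\pi'}\sum_h\xi(s_h,a_h)-\bar q(s_1).$$
The left side vanishes for $\pi'=\pi$. Subtracting this case from that of the reference policy $\pi^*$ gives
$$\mathrm{val}(\pi^*)-\mathrm{val}(\pi)=\mathbb E_{\pi^*}\sum_h\langle\mathbf u,\nabla\log\pi(a_h\mid s_h)\rangle+\mathbb E_\pi\sum_h\xi-\mathbb E_{\pi^*}\sum_h\xi.\tag{10}$$

*The residuals are small.* Draw the transitions of each pair $(s,a)$ in advance. Apply Hoeffding's inequality with a union bound over $(s,a)$, $n\le T$ and $w\in\{0,2H\}^S$. With probability at least $1-1/T$, all of them satisfy
$$\Big|\sum_{i\le n}\big(r_i+w(s_i')-\mathbb E[r+w(s')\mid s,a]\big)\Big|\le\sqrt{\gamma n},\qquad \gamma=CH^2S\log T.$$
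By convexity, this extends to all $w\in[0,2H]^S$, including the data-dependent $\bar q$. Now use $\sqrt{\gamma n}\le\lambda+\gamma n/(4\lambda)$ and $1\le u_h-y\le2H$. On this event,
$$-\frac\gamma{4\lambda}\le\xi(s,a)\le\frac\gamma{4\lambda}+\frac{3H\lambda}{\lambda+n(s,a)}.$$

Each pair is visited at most once per episode, and $\lambda\ge1$. Summed over $T$ episodes, the last two terms of (10) therefore have expectation at most
$$\frac{TH\gamma}{2\lambda}+3H\lambda SK(1+\log T)+4H^2\le CH^2S\sqrt{KT}\log T.$$
The term $4H^2$ accounts for the failure event.

*Conclusion.* Summed over the episodes of training step $k$, the first term on the right of (10) has expectation $-T\,\mathbb E\langle\mathbf u,\nabla_k\rangle$. Since $\|\mathbf u\|\le3H^{3/2}$, Lemma A.1 bounds its average over $k$ by
$$6TH^{7/2}\sqrt{\frac{1+F+\log K}{B}}\le6H^3\sqrt T\le6H^2S\sqrt T.$$
Adding the suboptimality $T\varepsilon_{\rm lab}$ of the reference policy completes the proof. ∎
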